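# A Square-Root Law for Entropic Risk Optimization in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted Markov decision processes (MDPs) with an Entropic Risk Measure (ERM) objective are solved by value iteration with a decaying risk level, at a cost proportional to the effective horizon $H=1/(1-\gamma)$. We determine how much of this cost is necessary. Let $\beta$ be the risk level, $\Delta$ the range of the return, and $\delta\le 1/\beta$ the tolerance. We compute a $\delta$-optimal policy in time $\min\{H,\,1+\sqrt{\beta\Delta^2/\delta}\}$, up to a factor polynomial in the bit length of the input, with no assumption on the transition structure. Under the Strong Exponential Time Hypothesis, neither term can be improved by any power. The algorithm crosses long windows of time with linear programs that conserve probability flow only against polynomials. It rounds their solutions to a policy that follows a randomly shifted clock. The same method optimizes Entropic Value at Risk (EVaR) in time linear in $\Delta/\delta$, with only polylogarithmic dependence on $H$.

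## 1 INTRODUCTION

A risk-neutral discounted MDP is a linear program, so a discount factor close to one adds little to its computational complexity. Risk aversion seems to change this. Under ERM, introduced to MDPs by Howard and Matheson (1972), discounting lowers the effective risk level at every step, and optimal policies depend on time (Jaquette, 1976; Chung and Sobel, 1987).

Hau, Petrik and Ghavamzadeh (2023) turned this recursion into algorithms with guarantees for ERM and EVaR. Their bound for ERM is governed by
$$N=\sqrt{\beta\Delta^2/\delta}.$$
If $N\le\sqrt8$, a risk-neutral optimal policy is $\delta$-optimal. Otherwise they add about $H\log N$ Bellman updates. Their EVaR algorithm repeats this for about $(\Delta/\delta)^2$ risk levels. Even mild risk aversion therefore brings in a factor $H$, which can be exponential in the input length.

Later planning methods also proceed one time step at a time (Marthe et al., 2025; Moghimi et al., 2026), and optimal policies are stationary only ultimately (Jaquette, 1976; Bäuerle et al., 2026). Stationary solutions are available after changing the objective, to total reward (Su et al., 2024) or to a recursive surrogate (Thoppe et al., 2026). We know of no published algorithm for the original objective that is sublinear in $H$, and no published lower bound on this dependence.

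We give an algorithm and matching lower bounds. Section 3 shows that ERM can be optimized in time $\min\{H,1+N\}$, up to a polynomial factor, whenever $\beta\delta\le1$. Up to a constant depending on the confidence level, this covers all the risk levels needed for EVaR. Section 4 obtains an EVaR algorithm from a single pass over these levels.

Section 5 shows that the ERM bound is optimal under the Strong Exponential Time Hypothesis (SETH). The factor $H$ is needed even when $\beta$, $\delta$ and the reward range are constants. The factor $N$ is needed at every scale of risk aversion, from $\beta\Delta\approx\delta/\Delta$ to $\beta\Delta\approx\Delta/\delta$.

**Table 1:** Running times, up to factors polynomial in the input length.

| Objective | Hau et al. (2023) | This paper | Lower bound under SETH |
|---|---|---|---|
| ERM, $\beta\delta\le1\le N$ | $H$ | $\min\{H,N\}$ | $\min\{H,N\}^{1-o(1)}$ |
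| ERM, $\Delta=H$, $\beta=1/H$, $\delta=1$ | $H$ | $\sqrt H$ | $H^{1/2-o(1)}$ |
| EVaR | $H(\Delta/\delta)^2$ | $\Delta/\delta$ | not addressed |

Several ingredients have precedents. Testing occupation measures against polynomials is the basis of moment methods in control (Lasserre et al., 2008) and is dual to approximate linear programming (Schweitzer and Seidmann, 1985). Averaging shifted solutions of a Bellman equation is a technique of Krylov (2000). Fearnley et al. (2011) give higher-order schemes in continuous time, but their steps are no longer than the time between transitions. Our windows can contain exponentially many transitions. The main new step is to round such a relaxation to a policy with a loss that is *quadratic* in the window length.

For lower bounds, Balaji et al. (2019) prove that exact finite-horizon planning is EXPTIME-complete, by a reduction with doubly exponentially small value gaps. Our reductions must preserve the exact relation between gap and running time. One uses the Chinese-remainder encoding of Stockmeyer and Meyer (1973). The other enumerates truth assignments along the time axis, as Fearnley et al. (2020) do for priced timed games.

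## 2 BACKGROUND

### 2.1 Discounted MDPs with Entropic Objectives

An MDP has $S$ states, finitely many actions, rewards $r(s,a)$, transition probabilities $p(s'|s,a)$, an initial state $s_0$ and a discount factor $\gamma\in(0,1)$. Its return is $\sum_{t\ge0}\gamma^tr(S_t,A_t)$, and $\Delta=H(\max r-\min r)$. Policies may use randomization and history. For $\beta>0$ and $\alpha\in(0,1)$, the objectives are
$$\mathrm{ERM}_\beta[X]=-\frac1\beta\log\mathbb E[e^{-\beta X}],\qquad \mathrm{EVaR}_\alpha[X]=\sup_{\beta>0}\Big(\mathrm{ERM}_\beta[X]+\frac{\log(1-\alpha)}\beta\Big),$$
the latter due to Ahmadi-Javid (2012). All inputs are rational numbers written in binary, and $L$ is their total length. Running times count bit operations. The notation $\mathrm{poly}(L)$ denotes a fixed polynomial, and $u{:}v$ is the set of integers from $u$ to $v$.

### 2.2 The Exponential Value Function

After an affine change, the rewards lie in $[0,1]$. Define
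$$R=\frac1H\sum_{t\ge0}\gamma^tr(S_t,A_t),\qquad b=\beta\Delta,\qquad \varepsilon=\delta/\Delta,\qquad w(s,x)=\min_\pi\mathbb E^\pi_s[e^{-xR}].$$
We call $x\ge0$ the *level*. A policy is $\delta$-optimal exactly when $\mathbb E[e^{-bR}]\le e^{\beta\delta}w(s_0,b)$. Note that $N=\sqrt{b/\varepsilon}=b/\sqrt{\beta\delta}$.

Put $g(s,a,x)=e^{-xr(s,a)/H}$ and define the *Bellman gap*
$$G(s,a,x)=g(s,a,x)\sum_{s'}p(s'|s,a)\,w(s',\gamma x)-w(s,x).$$
The Bellman equation states that $\min_aG(s,a,x)=0$ for all $s$ and $x$ (Chung and Sobel, 1987; Hau et al., 2023). For an integer $t$, possibly negative, write $x_t=b\gamma^t$ and $w_t=w(\cdot,x_t)$.

The function $w$ need not be differentiable in the level. The following lemma, proved in Appendix A, bounds the total size of its kinks.

**Lemma 2.1.** *Fix a state $s$. Let $\ell(x)=\log w(s,x)$, with right derivative $\ell'$.*

*(a) The function $\ell$ is non-increasing and 1-Lipschitz, and $\ell(x+z)\le\ell(x)+\ell'(x)z+z^2/2$ whenever $x,x+z\ge0$.*

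*(b) There is a measure $\omega_s$ with $\omega_s((0,x])\le x$ for all $x$, such that the following holds. If $I\subset(0,\infty)$ is a closed interval, $\mathbb E[X]=0$, $|X|\le\sigma$, and $x,x+X\in I$, then*
$$e^{-\sigma\,\omega_s(I)}\le\frac{\mathbb E[w(s,x+X)]}{w(s,x)}\le e^{\sigma^2}.$$

## 3 PLANNING WITH THE ERM OBJECTIVE

This section presents the algorithm. The proofs are in Appendix B.

**Theorem 3.1 (Square-root upper bound).** *If $\beta\delta\le1$, a deterministic algorithm computes the optimal ERM value within $\delta$, and a $\delta$-optimal policy, in time*
$$\mathrm{poly}(L)\cdot\min\Big\{H,\;1+\sqrt{\beta\Delta^2/\delta}\Big\}.$$

For $\beta\delta>1$, lowering the tolerance to $1/\beta$ gives time $\mathrm{poly}(L)\min\{H,1+\beta\Delta\}$.

*Example 1.* An agent may wait at zero reward before accepting a lottery. Suppose that the lottery's transform $M(x)=\mathbb E[e^{-xR}]$ is minimized inside $(0,b)$. Accepting at time $t$ yields $M(x_t)$. Missing the best time by $W$ steps moves the level by at most $bW/H$. This raises $\log M$ by only $O((bW/H)^2)$, which is $O(\beta\delta)$ for $W=H/N$. A time resolution of $H/N$ steps should therefore suffice. The difficulty in a general MDP is that the state changes many times within such a stretch.

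### 3.1 Relaxation on Time Windows

Let $c_0>0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute and independent of $c_0$. The algorithm has rational parameters $h,\zeta>0$ with
$$h\le c_0,\qquad bh\le c_0,\qquad \zeta\le c_0.\tag{1}$$
Choose a positive integer $\Lambda\ge\log(b/\zeta)$ of order $1+|\log(b/\zeta)|$, and put $m=\lceil32\Lambda/h\rceil$. We assume that $\Lambda H>m$, since value iteration is fast enough otherwise.

Partition time, starting at $0$, into *epochs* $j\in0{:}J$. Epoch $j$ consists of $m$ consecutive *windows* of length $2^j$. Take the least $J$ for which $T=m(2^{J+1}-1)\ge\Lambda H$. Then
$$T\le3\Lambda H,\qquad 2^J\le hH/16,\qquad x_T\le\zeta.\tag{2}$$
Set $\xi=\zeta/T$, and let $d$ be the least positive integer with $\rho:=3H4^{-d}\le\zeta\xi$. On each window we use multipliers $\hat g_\lambda(y,a)$ that are rational polynomials in the time $\lambda$ and satisfy
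$$g(y,a,x_\lambda)\le\hat g_\lambda(y,a)\le(1+\xi)\,g(y,a,x_\lambda).\tag{3}$$

A *pseudo-flow* on the window $[u,v]$ from state $s$ consists of numbers $\nu(\lambda,y,a)\ge0$, for $\lambda\in u{:}v{-}1$, and $\mu(y)\ge0$. For every state $y$ and every polynomial $f$ of degree at most $2d$, they must satisfy
$$\sum_{\lambda,a}\nu(\lambda,y,a)f(\lambda)+\mu(y)f(v)=\mathbf 1_{y=s}f(u)+\sum_{\lambda,y',a}\nu(\lambda,y',a)\,\hat g_\lambda(y',a)\,p(y|y',a)f(\lambda+1).\tag{4}$$
Let $n(y)$ be the common value of the two sides for $f=1$. The weighted occupation measure of a policy satisfies (4) for every function $f$, so pseudo-flows are a relaxation of policies.

> **Algorithm 1: Planning by windows**
>
> Set $\hat w_T=1$. For each window $[u,v]$, from last to first, and each state $s$:
>
> 1. Define the cost of a pseudo-flow from $s$ as $\sum_y(\mu(y)+\xi n(y))\,\hat w_v(y)$.
> 2. Store a pseudo-flow and a number $\hat w_u(s)$ that is at least its cost and at most $1+\xi$ times the minimum cost.

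The penalty $\xi n$ will pay for the errors made in rounding.

**Lemma 3.2.** *Suppose that $h$ and $\zeta$ have $\mathrm{poly}(L)$ bits. Each window can be processed in time $\mathrm{poly}(L)$, and each stored pseudo-flow has $\mathrm{poly}(L)$ nonzero entries.*

### 3.2 Rounding with a Random Clock

A pseudo-flow need not correspond to any policy. After it is smoothed in time, however, it conserves flow almost exactly.

Let $W_j=2^{j+3}$ and $h_j=W_j/H$, so that $\sum_jh_j\le h$. Let $\kappa_0$ be the point mass at zero. For $j\ge1$, let $\kappa_j$ be the distribution on the integers with
$$\kappa_j(z)\propto\max\{0,\,1-z^2/W_j^2\}^d.$$

The policy first draws $i$ uniformly from $1{:}m$. Put $T_0=0$ and $T_{J+1}=T$. For $j\in1{:}J$, let $T_j$ be the right endpoint of the $i$-th window of epoch $j-1$. *Phase* $j$ consists of the windows between $T_j$ and $T_{j+1}$. They have length at most $W_j/8$ and use the kernel $\kappa_j$.

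The policy remembers $i$, its current window $[u,v]$, the state $s$ in which it entered that window, and an integer *clock* $\tau$. It uses the pseudo-flow stored for that window and entry state. Let $\mathrm{out}(\tau,y)$ and $\mathrm{in}(\tau,y)$ be the left and right sides of (4) for $f(\lambda)=\kappa_j(\tau-\lambda)$. To *start at* $(u,s)$ means to enter the window beginning at $u$ with $\tau=u+Z$, where $Z$ is a fresh draw from that window's kernel.

> **Algorithm 2: The rounded policy**
>
> Start at $(0,s_0)$. In the current state $y$, put $D=\max\{\mathrm{in}(\tau,y),\mathrm{out}(\tau,y)\}$ and make one of three moves.
>
> - **Play** $(\lambda,a)$, with probability $\nu(\lambda,y,a)\kappa_j(\tau-\lambda)/D$. Take action $a$ in the MDP and increase $\tau$ by one.
> - **Exit**, with probability $\mu(y)\kappa_j(\tau-v)/D$. Enter the next window with the same clock. If a new phase begins at $v$, start at $(v,y)$ instead.
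> - **Fault**, with the remaining probability, or surely if $D=0$. Start at $(v,y)$.
>
> Repeat until the last window has been left, and then act arbitrarily.

Only plays consume time in the MDP. The probabilities of each move are computable in time $\mathrm{poly}(L)$, and a run makes one exit or fault per window.

The *weight* of a run is the product of $\hat g_\lambda(y,a)$ over its plays. The *mass* of an event is the expectation of its indicator times the weight accumulated before it.

**Lemma 3.3 (Domination).** *Consider a window $[u,v]$ of phase $j$ and an entry state $s$. For every $y$,*
$$\sum_\tau|\mathrm{in}(\tau,y)-\mathrm{out}(\tau,y)|\le\rho\,n(y).\tag{5}$$
*Suppose that the mass of entering with clock $\tau$ is at most $\kappa_j(\tau-u)$ for every $\tau$. Then at $(\tau,y)$ the play $(\lambda,a)$ has mass at most $\nu(\lambda,y,a)\kappa_j(\tau-\lambda)$, and the exit has mass at most $\mu(y)\kappa_j(\tau-v)$. Faults in state $y$ have total mass at most $\rho\,n(y)$.*

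This gives a first-order guarantee from every starting point.

**Proposition 3.4.** *For every $i$, every window endpoint $u$ and every state $s$, we have $\hat w_u(s)\le e^{O(\zeta)}w_u(s)$. The return $R$ of the policy started at $(u,s)$ satisfies*
$$\mathbb E[e^{-x_uR}]\le e^{O(x_uh)}\,\hat w_u(s).$$

From the initial point, the first-order errors cancel.

**Proposition 3.5 (Second-order rounding).** *If in addition $S\Lambda b^2h^2\le c_0\zeta$, then both $\hat w_0(s_0)$ and the value $\mathbb E[e^{-bR}]$ of Algorithm 2 equal $(1+O(\zeta))\,w(s_0,b)$.*

The proof evaluates one run at three levels: the true level, a *shadow* level that follows the random clock shifts, and the reflection of the true level in the shadow level. The relaxation makes the run nearly optimal at the shadow level. At the reflected level it cannot do much better than optimal. Semiconcavity then forces it to be nearly optimal at the true level. The random index $i$ keeps the phase changes away from large kinks of $w$.

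## 4 PLANNING WITH THE EVaR OBJECTIVE

EVaR requires a search over risk levels. Hau et al. (2023) observe that one run of value iteration passes through the levels $b,\gamma b,\gamma^2b,\dots$, and suggest reusing them. Proposition 3.4 permits the same reuse at the endpoints of our windows. One run of Algorithm 1 with $h$ of order $\varepsilon$ then supplies every level that is needed. The proof is in Appendix C.

**Theorem 4.1.** *For every $\alpha\in(0,1)$, a deterministic algorithm computes a $\delta$-optimal policy for $\mathrm{EVaR}_\alpha$ in time $\mathrm{poly}(L)\cdot(1+\Delta/\delta)$.*

## 5 LOWER BOUNDS

SETH states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$ (Impagliazzo and Paturi, 2001). Our bounds also apply to randomized algorithms under its randomized version. The proofs are in Appendix D.

In the *first-action problem*, the initial state is never revisited and has two actions whose optimal ERM values differ by at least $\delta$. The task is to identify the better one. Two value computations with tolerance $\delta/3$ solve it. So does a $\delta/3$-optimal policy, since it chooses the worse action with probability at most $(e^{\beta\delta/3}-1)/(e^{\beta\delta}-1)\le1/3$.

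**Theorem 5.1.** *Assume SETH, and fix $\eta>0$ and a rational $a\ge0$. The first-action problem cannot be solved in time $\mathrm{poly}(L)\,H^{1-\eta}$, even when the rewards have range one and $\beta=\delta=\Theta(H^{-a})$. For $a=0$, one can take $\beta=\delta=1/2$.*

These instances have $N=H$, so even time $\mathrm{poly}(L)(H+N)^{1-\eta}$ is impossible. They also have $b=\Theta(H^{1-a})$ and $\varepsilon=\Theta(H^{-1-a})$. As $a$ varies, the theorem shows that the horizon-free bound $\sqrt{b/\varepsilon}$ is tight along $b=\varepsilon^{-\sigma}$ for every rational $\sigma\in(-1,1]$.

The hardness persists when the horizon is much longer than $N$, which is where Theorem 3.1 improves on value iteration.

**Theorem 5.2.** *Assume SETH, and fix $\eta>0$ and rationals $a\ge0$ and $a'>1$. The first-action problem cannot be solved in time $\mathrm{poly}(L)\,N^{1-\eta}$, even when $\beta\Delta=\Theta(N^{-a})$, $H=\Theta(N^{a'})$, and the only cycles of the MDP are self-loops.*

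## 6 CONCLUSION

For $\beta\delta\le1$, the worst-case cost of discounted entropic planning is the smaller of the effective horizon and $\sqrt{\beta\Delta^2/\delta}$. The upper bound is unconditional, and both exponents are optimal under SETH.

The result has limits. The polynomial factor comes from the ellipsoid method, and we make no claim of practical speed. Our policies use randomization and a small memory, although deterministic Markov optima exist. When $\beta\Delta$ is large, our hard instances have $H=N$, so we do not exclude a faster algorithm restricted to $\beta\Delta\gg1$ and $H\gg N$. The optimal exponents for EVaR and for $\beta\delta\gg1$ remain open.

## A PROOFS OF SECTION 2

*Proof of Lemma 2.1.* For each policy, the function $x\mapsto\log\mathbb E[e^{-xR}]$ vanishes at zero, has first derivative in $[-1,0]$, and has second derivative in $[0,1]$. Taking the minimum over policies shows that $\ell$ is non-increasing and 1-Lipschitz, and that $c(x)=\ell(x)-x^2/2$ is concave. This proves (a). It also shows that $\ell(x)/x$ is non-decreasing, whence $\ell'(x)\ge\ell(x)/x\ge\ell'(0)$.

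Let $\omega_s$ be the Stieltjes measure of $-c'$. Then $\omega_s((0,x])=x+\ell'(0)-\ell'(x)\le x$. For $x,x+z\in I$,
$$-|z|\,\omega_s(I)\le\ell(x+z)-\ell(x)-\ell'(x)z\le z^2/2.$$
Substitute $z=X$, exponentiate and take expectations. Jensen's inequality and Hoeffding's lemma give $1\le\mathbb E[e^{\ell'(x)X}]\le e^{\sigma^2/2}$, which proves (b). □

## B PROOFS OF SECTION 3

Since $\Lambda H>m$, we have $H\ge1/h$, and so $1/H\le\log(1/\gamma)\le2/H$. We repeatedly use one consequence of (1) and Lemma 2.1(a): a change of $O(bh)$ in the level changes $w$ by a factor $e^{O(bh)}\le2$.

*Proof of Lemma 3.2.* Regard $g(y,a,x_\lambda)$ as a function of complex $\lambda$. On the disc $|\lambda-u|\le H$ it is analytic and bounded by $e$, since $|x_\lambda|/H\le e^2bh\le1$. The window lies in the disc of half that radius, and $g\ge1/e$ on the window. A Taylor polynomial of degree $O(\log(1/\xi))$, with rounded coefficients and a small constant added, therefore satisfies (3). It is computable in polynomial time.

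The program has $S(2d+1)$ equality constraints and is feasible. First suppose that its nonnegative objective has polynomial bit length. For fixed $(y,a)$, the dual constraints say that a rational polynomial in $\lambda$ is nonnegative on $u{:}v{-}1$. Real root isolation finds a violated constraint in polynomial time. There are only $S$ other dual constraints. Given such a separation oracle, the ellipsoid method returns a basic optimal pseudo-flow in polynomial time (Grötschel et al., 1988, Lemma 6.5.15). It has at most $S(2d+1)$ nonzero entries.

The numbers $\hat w_v(y)$ can be as small as $e^{-b}$. We store them in floating point with binary exponents and reduce to the previous case. By Cramer's rule, there is a computable $B=\mathrm{poly}(L)$ such that $\mu(y)+\xi n(y)\in\{0\}\cup[2^{-B},2^B]$ at every vertex. Put $Q=2S4^B/\xi$. For each state $y^*$, solve the program with the weights $\hat w_v(y)/\hat w_v(y^*)$ clipped to $[1/Q,Q]$.

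Consider the choice of $y^*$ that has the largest weight among the states used by an optimal vertex. The normalized optimum then lies in $[2^{-B},S2^B]$. Clipping raises the cost of that vertex by a factor of at most $1+\xi/2$, leaving it below $Q2^{-B}$. Hence the vertex found uses no state that was clipped from above, and its true cost is at most its clipped cost. Keeping the best of the $S$ candidates, with costs rounded upward, meets the requirement of Algorithm 1. □

*Proof of Lemma 3.3.* Fix $\tau$ and consider $f(\lambda)=\kappa_j(\tau-\lambda)$ on $u{:}v$. In phase zero this set has two points, so $f$ is affine. For $j\ge1$, $f$ is a polynomial of degree $2d$ if $|\tau-\lambda|\le W_j$ throughout the window. In both cases (4) gives $\mathrm{in}=\mathrm{out}$.

Otherwise $|\tau-\lambda|\ge7W_j/8$ throughout the window. Then $0\le f\le4^{-d}$, so both sides lie in $[0,4^{-d}n(y)]$. The function $f$ is nonzero for at most $3W_j\le3H$ values of $\tau$. This proves (5).

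By induction on $\tau$, the mass arriving at $(\tau,y)$ is at most $\mathrm{in}(\tau,y)$. Indeed, this bound and $D\ge\mathrm{in}$ give the claimed bounds for plays and exits at $\tau$. The bounds for plays, together with the entering mass, give the arrival bound at $\tau+1$. The fault mass at $(\tau,y)$ is at most $\max\{0,\mathrm{in}-\mathrm{out}\}$, and (5) bounds its sum. □

*Proof of Proposition 3.4.* We have $\hat w_T=1\le e^\zeta w_T$ by (2). Suppose that $\hat w_v\le Cw_v$. Take the $\hat g$-weighted occupation measure on $[u,v]$ of a policy that starts in $s$ and uses only actions with zero Bellman gap. It is a pseudo-flow. By (3),
$$\sum_{y,a}\nu(\lambda,y,a)w_\lambda(y)\le(1+\xi)^{v-u}w_u(s)$$
for each $\lambda$, and the same bound holds for $\langle\mu,w_v\rangle$. Since $w_v\le2w_\lambda$, its cost is at most $Ce^{O(\xi(v-u))}w_u(s)$. Induction and $\xi T=\zeta$ prove the first claim.

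Let $\hat M$ be the final weight of a run and $F$ its number of faults. Let $U_u(s)=\mathbb E[\hat M\,2^F]$ for the policy started at $(u,s)$. Lemma 3.3 gives
$$U_u(s)\le\sum_y\big(\mu(y)+2\rho\,n(y)\big)U_v(y).$$
As $2\rho\le\xi$, induction yields $U_u\le\hat w_u$.

Number the real time steps $t=u,u+1,\dots$. The difference $x_\tau-x_t$ is multiplied by $\gamma$ at each play. It changes by $O(x_uh_j)$ whenever the clock is drawn from $\kappa_j$, because the old clock is within $O(W_j)$ of the new window. Therefore
$$\frac1H\sum_{\text{plays}}|x_\tau-x_t|=O(x_uh)(1+F).$$
At each play, $|x_\lambda-x_\tau|=O(h)x_\tau$. Since $H^{-1}\sum_tx_t\le x_u$, the displayed bound also holds with $x_\lambda$ in place of $x_\tau$. Rewards are nonnegative, so (3) gives
$$e^{-x_uR}\le\hat M e^{O(x_uh)(1+F)}\le e^{O(x_uh)}\hat M\,2^F.$$
Taking expectations proves the second claim. □

*Proof of Proposition 3.5.* Write $w^*=w(s_0,b)$ and $\hat w^*=\hat w_0(s_0)$. Proposition 3.4 implies that $w_u/2\le\hat w_u\le e^{O(\zeta)}w_u$.

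Concatenate the stored pseudo-flows as follows. Let $\mu_0$ be the unit mass at $s_0$. On each window $[u,v]$, combine the stored $\nu$, $\mu$ and $n$ with coefficients $\mu_u(s)$, and call the results $\nu$, $\mu_v$ and $n_u$. Algorithm 1 guarantees that $\langle\mu_u,\hat w_u\rangle\ge\langle\mu_v+\xi n_u,\hat w_v\rangle$. With $\mathcal N=\sum_{[u,v]}\langle n_u,w_v\rangle$, this gives
$$\|\mu_T\|_1+\tfrac\xi2\,\mathcal N\le\hat w^*,\qquad\langle\mu_u,w_u\rangle\le2\hat w^*.\tag{6}$$

**Step 1: phase changes.** Define
$$\theta_j(z)=\frac{\gamma^z}{\sum_{z'}\kappa_j(z')\gamma^{z'}}.$$
Under $\kappa_j$ this has mean one and equals $1+O(h_j)$. Let $\Theta_j$ be the product of independent copies of $\theta_0,\dots,\theta_j$, with $\Theta_{-1}=\Theta_0=1$. It too has mean one and equals $1+O(h_j)$, since the $h_j$ grow geometrically.

For a sufficiently large absolute constant $C$, put
$$I_j=x_{T_j}[1-Ch_j,\,1+Ch_j],\qquad K_j=2Cbh_j\sum_s\omega_s(I_j),\qquad K=\sum_{j=1}^JK_j.$$
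By Lemma 2.1(b), a mean-zero change of level inside $I_j$ multiplies the expectation of $w$ by a factor in
$$\big[e^{-K_j},\;e^{O(b^2h_j^2)}\big].\tag{7}$$
When $i$ increases by one, $\log x_{T_j}$ falls by at least $h_j/16$. Each point therefore belongs to $I_j$ for $O(1)$ values of $i$. Since $I_j\subset(0,2b]$, averaging over $i$ gives
$$\mathbb E_i[K]=O(Sb^2h/m)=O(\zeta).\tag{8}$$
We fix $i$ until the end of the proof.

**Step 2: the smoothed Bellman gaps are small.** Define
$$\bar w_j(t,y)=\mathbb E[w(y,x_t\Theta_j)],\qquad \mathcal G=\sum_{\lambda,y,a}\nu(\lambda,y,a)\,\mathbb E[G(y,a,x_\lambda\Theta_{j(\lambda)})],$$
where $j(\lambda)$ is the phase of the window that contains the step from $\lambda$ to $\lambda+1$.

The variable $X=x_\lambda(\Theta_j-1)$ has mean zero and size $O(bh)$. Moreover,
$$g(y,a,x_\lambda\Theta_j)=g(y,a,x_\lambda)\big(1-Xr(y,a)/H+O(b^2h^2/H^2)\big),$$
and $w(y',x_{\lambda+1}\Theta_j)=(1+O(bh))\,\bar w_j(\lambda+1,y')$. Using $\mathbb E[X]=0$ and (3),
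$$\mathbb E\big[g(y,a,x_\lambda\Theta_j)\,w(y',x_{\lambda+1}\Theta_j)\big]\le\big(1+O(b^2h^2/H)\big)\,\hat g_\lambda(y,a)\,\bar w_j(\lambda+1,y').\tag{9}$$

Next, $\bar w_j(\lambda,y)=\sum_\tau\kappa_j(\tau-\lambda)\psi(\tau,y)$, where $\psi(\tau,y)=\mathbb E[w(y,x_\tau\theta_j(0)\Theta_{j-1})]$. For the values of $\tau$ that contribute on $[u,v]$, we have $\psi(\tau,y)\le2w_v(y)$. Multiply $\mathrm{in}-\mathrm{out}$ by $\psi$ and sum over $\tau$. By (5), identity (4) holds for $f=\bar w_j(\cdot,y)$ with error at most $2\rho\,n(y)w_v(y)$. Together with (9), this bounds the contribution of the window to $\mathcal G$ by
$$\langle\mu_v,\bar w_j(v,\cdot)\rangle-\langle\mu_u,\bar w_j(u,\cdot)\rangle+O(\rho+b^2h^2/H)\,\langle n_u,w_v\rangle.$$

The last coefficient is at most $\xi/2$, because $\rho\le\zeta\xi$, $\Lambda b^2h^2\le c_0\zeta$ and $\xi\ge\zeta/(3\Lambda H)$. The first two terms telescope within each phase. At $T_j$, conditioning on $\Theta_{j-1}$ and applying (7) gives $\bar w_{j-1}-\bar w_j\le2K_jw_{T_j}$. Summing and using (6),
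$$0\le\mathcal G\le\|\mu_T\|_1-w^*+\tfrac\xi2\mathcal N+O(K)w^*\le\hat w^*-w^*+O(K)w^*.\tag{10}$$
In particular, $\mathcal G=O(\zeta+K)w^*$. Averaging (10) over $i$ proves the claim about $\hat w^*$.

**Step 3: three levels on one run.** Stop the run at its first fault or its final exit, whichever comes first. Let $Z_j$ be the fresh draw at the start of phase $j$. At real time $t$ in phase $j$, define
$$\vartheta=\prod_{l=1}^j\theta_l(Z_l),\qquad x^{(k)}=x_t\big(1+k(\vartheta-1)\big),\quad k=0,1,2.$$
These are the true, shadow and reflected levels. Let $M^{(k)}$ be the product of $g(y,a,x^{(k)})$ over the plays so far, each evaluated at the level in force at that play. Let $Y^{(k)}=M^{(k)}w(y,x^{(k)})$, where $y$ is the current state. Each $Y^{(k)}$ starts at $w^*$. Write $Y^{(k)}_{\rm end}$ for its stopped value.

A play multiplies all three levels by $\gamma$, so the conditional expected increment of $Y^{(k)}$ is $M^{(k)}G(y,a,x^{(k)})\ge0$. At the start of phase $j$ we have $|t-T_j|=O(W_j)$, and $Z_j$ is independent of the past. Each level therefore makes a mean-zero change inside $I_j$. By (7),
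$$\mathbb E[Y^{(2)}_{\rm end}]\ge e^{-K}w^*,\qquad \mathbb E[Y^{(1)}_{\rm end}]\le e^{O(b^2h^2)}\Big(w^*+\mathbb E\sum_{\text{plays}}M^{(1)}G(y,a,x^{(1)})\Big).\tag{11}$$

We bound the last sum by $2\mathcal G$. For a play $(\lambda,a)$ in phase $j$, put $o_j=\tau-\lambda$. For $l<j$, let $o_l$ be the clock at the final exit of phase $l$, minus $T_{l+1}$. In particular, $o_0=0$. Starting phase $l$ changes $\tau-t$ by $Z_l-o_{l-1}$. Hence
$$t+\sum_{l=1}^jZ_l=\lambda+\sum_{l=1}^jo_l,\qquad\text{so}\qquad x^{(1)}=x_\lambda\prod_{l=1}^j\theta_l(o_l).$$
Apply Lemma 3.3 window by window. The mass of fault-free runs that make this play in state $y$ with given offsets is at most $\nu(\lambda,y,a)\prod_{l=1}^j\kappa_l(o_l)$. Also, $x^{(1)}$, $x_\lambda$ and $x_t$ agree up to factors $1+O(h)$. Thus $M^{(0)}$ and $M^{(1)}$ are at most $e^{O(bh)}\le2$ times the weight of the run. Since $G\ge0$, the expected sum in (11) is at most $2\mathcal G$.

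On every run, $\log M^{(k)}$ and the current level $x^{(k)}$ are affine in $k$, with slopes $O(bh)$. Lemma 2.1(a), applied at $x^{(1)}$, gives
$$Y^{(0)}_{\rm end}+Y^{(2)}_{\rm end}\le2\cosh(O(bh))\,e^{O(b^2h^2)}\,Y^{(1)}_{\rm end}\le2e^{O(b^2h^2)}\,Y^{(1)}_{\rm end}.$$
Combining this with (10), (11) and $e^{-K}\ge1-K$ yields
$$\mathbb E[Y^{(0)}_{\rm end}]\le\big(1+O(\zeta+K)\big)w^*.\tag{12}$$

**Step 4: the rest of the run.** If the run reaches its final exit without a fault, then $x_t\le2\zeta$ at that moment. Therefore $e^{-bR}\le M^{(0)}\le e^{2\zeta}Y^{(0)}_{\rm end}$.

Otherwise, suppose that its first fault occurs in state $y$ in the window $[u,v]$. The policy then starts at $(v,y)$, and $|x_t-x_v|=O(bh)$. By Proposition 3.4, the continuation contributes an expected factor $O(w_v(y))$. Such first faults have mass at most $\rho\,n_u(y)$. By (6), their total contribution to $\mathbb E[e^{-bR}]$ is
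$$O(\rho\,\mathcal N)=O(\rho/\xi)\,w^*=O(\zeta)\,w^*.$$
With (12), we obtain $\mathbb E[e^{-bR}\mid i]\le(1+O(\zeta+K))w^*$. Now average over $i$ and use (8). The lower bound $\mathbb E[e^{-bR}]\ge w^*$ holds for every policy. □

*Proof of Theorem 3.1.* Take $\zeta=c\beta\delta$ for a small absolute constant $c$. Choose an integer $1/h$ of order $1+b\sqrt{S\Lambda/\zeta}$, large enough for (1) and Proposition 3.5. That proposition gives the required accuracy for the value and the policy. There are $m(J+1)\le\mathrm{poly}(L)(1+N)$ windows, and Lemma 3.2 bounds the cost of each.

Alternatively, run value iteration for $\lceil\Lambda H\rceil$ steps from the terminal value $1$, in floating point with upward rounding. Its greedy policy satisfies $\mathbb E[e^{-bR}]\le\hat w_0(s_0)\le e^{O(\zeta)}w(s_0,b)$, and it takes time $\mathrm{poly}(L)H$. Use this method if $\Lambda H\le m$, and Algorithm 1 otherwise. □

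## C PROOFS OF SECTION 4

*Proof of Theorem 4.1.* We may assume that $\varepsilon\le1$. It suffices to obtain normalized error $O(\varepsilon)$. Put $k=-\log(1-\alpha)$. The optimal EVaR of $R$ is $\sup_{x>0}\phi(x)$, where
$$\phi(x)=-\frac{\log w(s_0,x)+k}{x}.$$
The function $\phi(x)+k/x$ is non-increasing and takes values in $[0,1]$.

Choose a rational $b\in[k/\varepsilon,2k/\varepsilon]$. If $x>b$, then $\phi(x)\le\phi(b)+\varepsilon$. If $x<k$, then $\phi(x)<0\le\phi(b)+\varepsilon$. If $k\le x\le b$ and $x/(1+\varepsilon)\le x'\le x$, then $\phi(x)\le\phi(x')+\varepsilon$. It therefore suffices to search a grid that starts at $b$, descends past $k$, and has consecutive ratios at most $1+\varepsilon$.

Run Algorithm 1 with $h$ of order $\varepsilon/(1+k)$ and $\zeta$ of order $\varepsilon\min\{1,k\}$, both small enough for (1). The endpoint levels $x_u\ge k/2$ form such a grid. Put $\hat\phi_u=-(\log\hat w_u(s_0)+k)/x_u$. By Proposition 3.4, $\hat\phi_u\ge\phi(x_u)-O(\varepsilon)$, and the policy started at $(u,s_0)$ has EVaR at least $\hat\phi_u-O(\varepsilon)$. Return the policy with the largest $\hat\phi_u$. There are $\mathrm{poly}(L)/\varepsilon$ windows.

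If $\Lambda H\le m$, use value iteration instead, which gives the same two guarantees at every level it visits. Write $\chi=\log(1/\gamma)=O(L)$. The grid is covered by $O(1+\chi/\varepsilon)$ interleaved runs of $O(1+\Lambda/\chi)$ steps each. Since $\Lambda/\chi\le\Lambda H\le m$, the total is again $\mathrm{poly}(L)/\varepsilon$. □

## D PROOFS OF SECTION 5

In this appendix the rewards range over $[-1/2,1/2]$, so $\Delta=H$ and $b=\beta H$. Unspecified rewards are zero. We use $w$ and its Bellman equation with these rewards. The *cost* of a first action is the infimum of $\mathbb E[e^{-bR}]$ over policies that begin with it. Two ERM values differ by $\delta$ when the logarithms of the costs differ by $\beta\delta$. Formulas have $n$ variables and $m$ clauses, and all other auxiliary notation is local.

We first construct a lottery with a sharp best acceptance time. For large $b$, a two-point lottery would need probabilities of size $e^{-\Theta(b)}$, which have too many bits. A geometric holding time replaces them.

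**Lemma D.1.** *There is an absolute $c>0$ with the following property. Given $H\ge2$ and $0<\beta\le1/2$, one can construct in polynomial time a Markov reward chain with $O(1)$ states whose transform $M(x)=\mathbb E[e^{-xR}]$ has a minimizer $x^*\in[cb,b/2]$ and satisfies*
$$1+c(x-x^*)^2\le M(x)/M(x^*)\le e^{(x-x^*)^2/8}\qquad\text{for all }x.$$

*Proof.* At an interior minimizer, $R$ has mean zero under the tilted law. The upper bound is then Hoeffding's lemma. For the lower bound, it suffices that $M''\ge c'M$ on $[x^*-1,x^*+1]$ for an absolute $c'>0$. This gives quadratic growth on that interval, and log-convexity gives exponential growth outside it.

Let $b_0$ be a large absolute constant. If $b\le b_0$, move in one step to an absorbing state with reward $1/2$ or $-1/2$, with odds $(1+b/4):1$. Then $x^*=\gamma^{-1}\log(1+b/4)\in[cb,b/2]$ and $M''=\gamma^2M/4$.

If $b>b_0$, move with equal probabilities to an absorbing state with reward $1/10$ or to a trap with reward $-1/2$. The trap persists with probability $q=1-\beta/40$ per step, and otherwise leads to an absorbing state with reward $1/2$. Define $\theta$ by $q=\gamma^\theta$, so that $b/80\le\theta\le b/39$. If $\tau$ is the time spent in the trap and $U=\gamma^\tau$, then
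$$M(x)=M_1(\gamma x),\qquad M_1(x)=\tfrac12\big(e^{-x/10}+\Psi(x)\big),\qquad\Psi(x)=e^{x/2}\,\mathbb E[e^{-xU}].$$
For $0<u<1$ we have $u^\theta\le\mathbb P(U\le u)\le u^\theta/q$. Hence, for $z>1$,
$$e^{-\theta}z^{-\theta}\le\mathbb E[e^{-\theta zU}]\le q^{-1}\,\Gamma(\theta+1)\,(\theta z)^{-\theta}.$$
Stirling's formula gives
$$\log\Psi(\theta z)=\theta(z/2-1-\log z)+O(\log\theta).$$

For large $\theta$, the values of $\theta^{-1}\log M_1(\theta z)$ at $z=3,4,5$ are close to $-0.300$, $-0.386$ and $-0.109$. By convexity, $\gamma x^*\in[3\theta,5\theta]$, and so $x^*\in[cb,b/2]$.

The slope of $\log\Psi$ between $2\theta$ and $2.5\theta$ tends to $1/2-2\log(5/4)>1/20$. Log-convexity then gives $\Psi''\ge(\Psi')^2/\Psi\ge\Psi/400$ on $[2.5\theta,\infty)$. Thus $M''\ge M/1600$ on $[x^*-1,x^*+1]$. □

*Proof of Theorem 5.1.* Take a $k$-CNF formula. Split its variables into blocks of $l=\lceil2\log_2n\rceil$, and assign to the blocks distinct primes in $(2^l,2^{l+1})$. Enough primes exist for large $n$, and their product is $P=2^{n+o(n)}$.

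An integer $e$ encodes an assignment: each block is read from the last $l$ bits of the residue of $e$ modulo that block's prime. By the Chinese remainder theorem, every assignment is encoded by some $e\in0{:}P{-}1$. Whether $e$ satisfies a clause $C$ depends only on $e$ modulo a number $P_C=n^{O(k)}$.

Let $K=\lceil C_0\sqrt m\rceil$ for a large absolute constant $C_0$, and set $H=6KP$. Choose any rational $\beta\in(0,1/2]$ of polynomial bit length, and set $\delta=\beta$. The MDP has the following parts.

- Each clause $C$ has a deterministic cycle of length $KP_C$. At position $Ke$, an additional action enters the chain of Lemma D.1, provided that $e$ satisfies $C$.
- The first action at $s_0$ leads to a waiting state. There the agent may stay, or move to position zero of a uniformly random clause cycle.
- The second action at $s_0$ has reward $-\beta$. It leads to another waiting state, from which the chain may be entered at any time.

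Entering the chain at time $t$ costs $M(x_t)$, and never entering it costs $M(0)$. Define the real number $t^*$ by $b\gamma^{t^*}=x^*$. Then $t^*\ge H/3=2KP$. Let $\hat t$ be an integer adjacent to $t^*$ that minimizes $M(x_t)$, and put $M_*=M(x_{\hat t})$. Consecutive levels differ by at most $\beta$, so $M_*\le e^{\beta^2}M(x^*)$. The second action costs $e^{\beta^2}M_*$.

If the agent leaves the first waiting state at time $t$, it can enter the chain exactly at the times $t+2+Ke$ for which $e\ge0$ satisfies the selected clause. If some $e<P$ satisfies the whole formula, leaving at $t=\hat t-2-Ke\ge1$ reaches the chain at time $\hat t$ for every clause. The first action then costs $M_*$.

Suppose that the formula is unsatisfiable. For any $t$, at most one $e$ has $|t+2+Ke-t^*|<K/2$, and some clause rejects it. For that clause, every available level, including zero, is at distance at least $x^*K/(4H)\ge c\beta K/4$ from $x^*$. By Lemma D.1 and the choice of $C_0$, the first action costs at least
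$$M(x^*)\Big(1+\frac{c^3\beta^2K^2}{16m}\Big)\ge e^{3\beta^2}M(x^*)\ge e^{2\beta^2}M_*.$$
Waiting forever obeys the same bound.

In both cases the log-costs differ by at least $\beta^2=\beta\delta$, and the first action is better exactly when the formula is satisfiable. The instance has length $n^{O(k)}$. An algorithm with running time $\mathrm{poly}(L)H^{1-\eta}$ would therefore solve $k$-SAT in time $2^{(1-\eta)n+o(n)}$ for every $k$, contradicting SETH. □

*Proof of Theorem 5.2.* Take a CNF formula. Put
$$\chi=\frac{4^{-n}}{288m},\qquad N=\sqrt{1000/\chi}=\Theta(2^n\sqrt m).$$
Choose any rationals $0<b\le1$ and $H\ge C_0N$ of polynomial bit length, where $C_0$ is a large constant. Set
$$c=20/b,\qquad q=\frac1{5c^2},\qquad z(x)=\frac1{1-e^{-x/2}}.$$
We build the MDP in layers. A state of depth $j$ *represents* a function $F$ if
$$w(s,x)=1-q+q\,\frac{F(z)}{z(z-1)},\qquad z=z(\gamma^jx).$$
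By the Bellman equation, a state of depth $j+1$ can represent any minimum of convex combinations of functions represented at depth $j$.

**Quadratics.** Let $d,d'\in[c/2,3c/2]$. Consider a state that moves to absorbing states with rewards $1/2$, $-1/2$ and $0$. The first two have probabilities $qdd'$ and $q(d-1)(d'-1)$, each at most $0.45$. Since $e^{-x/2}-1=-1/z(x)$ and $e^{x/2}-1=1/(z(x)-1)$, this state represents $(z-d)(z-d')$ at depth one.

**Literals.** Encode $u\in\{\pm1\}^n$ by the point
$$z_u=c+c\sum_{k=1}^nu_k2^{-k-1}.$$
These points lie in $[c/2,3c/2]$ with spacing $c2^{-n}$. Those that satisfy a given literal form a set
$$\Xi=\Big\{c'+\sum_{j=1}^{n-1}\pm a_j\Big\},\qquad\text{where } B_j:=\sum_{l>j}a_l\le a_j.$$
Define $y_0=z-c'$ and $y_j=|y_{j-1}|-a_j$. Each step folds the remaining set about its center, so $|y_{n-1}|=\mathrm{dist}(z,\Xi)$.

Layer $j$ has three states, representing $(y_j-e)(y_j-e')$ for $e,e'\in\{\pm B_j\}$. Layer zero consists of the quadratics above. The product is affine in each of $e$ and $e'$, so convex combinations of the three states give it for all $|e|,|e'|\le B_j$. To construct layer $j$, put $f=a_j+e$ and $f'=a_j+e'$. Both lie in $[0,B_{j-1}]$, and
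$$(y_j-e)(y_j-e')=\min\big\{(y_{j-1}-f)(y_{j-1}-f'),\;(y_{j-1}+f)(y_{j-1}+f')\big\}.$$
Thus two actions suffice. Since $B_{n-1}=0$, the last layer represents $\mathrm{dist}(z,\Xi)^2$.

**The formula.** A clause state chooses among its literals. The first action at $s_0$ leads to a waiting state, from which the agent may move to a uniformly random clause. That move represents
$$F(z)=\frac1m\sum_C\min_{l\in C}\mathrm{dist}(z,\Xi_l)^2.$$
The total depth is $n+O(1)\le H/4$, so the earliest available value of $z$ is at most $z(b/2)\le5/b<c/2$. Waiting increases $z$ without bound. Each step increases $\log z$ by at most $2/H$, because $|\mathrm d\log z/\mathrm d\log x|\le1$.

If $u$ satisfies the formula, then $F(z)\le(z-z_u)^2$. Some available $z$ therefore has $F(z)/(z(z-1))=O(H^{-2})\le2\chi$. The first action costs at most $1-q+2q\chi$.

If the formula is unsatisfiable, then for every $z$ the nearest point $z_u$ violates some clause. Hence $F(z)\ge c^24^{-n-1}/m$. For $z\ge3c$ we also have $F(z)\ge z^2/4$. In all cases $F(z)/(z(z-1))\ge8\chi$. Waiting forever costs one, so the first action costs at least $1-q+8q\chi$.

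Let the second action lead to an absorbing state whose rational reward makes its cost lie within $q\chi$ of $1-q+5q\chi$. Since $q=b^2/2000$, such a reward exists in $[0,1/2]$ and is computable in polynomial time. All costs are at most one, so the log-costs differ by at least $2q\chi$.

Set $\beta=b/H$ and $\delta=2q\chi/\beta$. Then $\sqrt{\beta\Delta^2/\delta}=b/\sqrt{2q\chi}=N$, and the first action is better exactly when the formula is satisfiable. The instance has polynomial length, and its only cycles are self-loops. Choosing $b=\Theta(N^{-a})$ and $H=\Theta(N^{a'})$, an algorithm with running time $\mathrm{poly}(L)N^{1-\eta}$ would contradict SETH. □
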